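\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Differentiated Incentive Strategies for Robust Stackelberg Mean Field Stochastic Linear-Quadratic Differential Games}
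\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study a linear-quadratic incentive Stackelberg game with $N$ identical followers and an unknown disturbance in the leader's drift. Xiang and Shi obtained an $O(N^{-1/2})$-robust incentive strategy, provided that a system of differential and algebraic equations has a solution. We remove this hypothesis by giving different followers different incentive matrices. We assume the usual definiteness conditions and solvability of the leader's Riccati equation, and the leader observes the states and the followers' controls. For every sufficiently large finite $N$ we construct an affine incentive rule, with gains bounded uniformly in $N$, under which the followers have exactly one open-loop Nash equilibrium for each disturbance. The leader's worst-case cost equals the robust team optimum when the followers' noise is additive. It is within $O(1/N)$ of that optimum when the noise depends on states and controls. If $m_L$ and $m_F$ are the dimensions of the leader's and a follower's inputs, then $1+\lceil m_F/m_L\rceil$ distinct constant matrices suffice, and fewer do not in general for rules of this form. A decentralized variant has errors $O(1/N)$.

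\medskip
\noindent{\bf Keywords:}\quad Incentive Stackelberg game, mean field game, linear-quadratic control, model uncertainty, multiplicative noise

\medskip
\noindent{\bf Mathematics Subject Classification:}\quad 91A15, 91A65, 93E20

\section{Introduction}

In a Stackelberg game one player commits to a strategy and the others react to it. A leader who can condition its action on these reactions may be able to reach its team optimum, the cost it would obtain by choosing all controls itself. This is the incentive problem; see Ho et al.\ \cite{HLO}. Zheng and Ba\c{s}ar \cite{ZB} and Ba\c{s}ar \cite{Ba} constructed affine incentives by a supporting hyperplane argument. That argument requires the follower's cost to be sensitive to the leader's action at the target, and in a stochastic problem the resulting gain is generally random and need not be bounded.

Large populations are usually treated by mean field game theory \cite{HMC,LL}. Mukaidani et al.\ \cite{Mu} considered robust incentive games with many followers under static output feedback. Sanjari et al.\ \cite{SBB} studied symmetric incentives for a class of stochastic games, and showed that in this class smooth finite-energy incentives cease to exist in the infinite-population limit. Zhang et al.\ \cite{Zh} recently characterized the affine incentives that implement the social optimum of a multi-agent linear-quadratic dynamic game.

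The closest work, and the strongest result known to us for the present model, is that of Xiang and Shi \cite{XS}. Their leader uses one deterministic incentive matrix for all followers. Their main theorem \cite[Theorem 5.3]{XS} gives a robust incentive strategy with errors $O(N^{-1/2})$ under three hypotheses. The followers' noise is additive, the attenuation level $\gamma$ exceeds a threshold $\hat\gamma$, and their \emph{CC-incentive system} has a solution. That system imposes $2nm_F$ algebraic equations on the $m_Lm_F$ entries of the matrix, where $n$ is the state dimension. They prove its solvability in a special case. Section 6.1 shows that it has no exact solution for the data of their numerical example. State- and control-dependent noise for the followers is left open in \cite[Remark 2.1]{XS}.

Our starting point is that the leader's state and cost involve only the average of its inputs, so it can redistribute them among the followers. If the followers face different incentive matrices, redistribution moves their average response in any desired direction. The benefit of treating identical agents unequally is known in contract theory (Segal \cite{Se}, Winter \cite{Wi}). Balanced mechanisms with a tunable penalty parameter go back at least to Groves and Ledyard \cite{GL}. Solving a finite-population game as a perturbation of its limit is in the spirit of Huang and Zhou \cite{HZ}. The leader's Riccati equation is that of \cite{XS}, and completion of squares is standard \cite{BB}.

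Our contributions are as follows. They assume the definiteness conditions of \cite{XS} and solvability of the leader's Riccati equation. The latter holds for all $\gamma>\hat\gamma$, and in some cases for smaller $\gamma$.
\begin{itemize}
\item The CC-incentive hypothesis is removed. For all large finite $N$, an affine rule with uniformly bounded gains makes the leader's recommendation an exact Nash equilibrium at the target disturbance (Theorem \ref{thm:exact}).
\item The followers' open-loop equilibrium exists and is unique for every disturbance. With additive noise, the leader's worst-case cost equals the robust team optimum, even if the followers know the disturbance and react to it. Thus both errors of \cite{XS} become zero. With state- and control-dependent noise the equilibrium is still exact, and the leader loses $O(1/N)$. This is our main result, Theorem \ref{thm:main}.
\item The exact rule uses population averages. A variant that uses none has both errors of order $1/N$ at its target disturbance (Theorem \ref{thm:dec}).
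\item It suffices to use $k^*=1+\lceil m_F/m_L\rceil$ distinct constant incentive matrices. For all $m_L,m_F$ there is a model in which fewer matrices force a loss bounded away from zero, as long as the followers' costs stay bounded and each has vanishing influence on the offset of his incentive (Theorem \ref{thm:lower}).
\end{itemize}

Section 2 describes the game. Section 3 treats the leader's team problem, and Section 4 constructs the incentive rule. Section 5 proves the optimality results. Section 6 contains two examples, and Section 7 concludes.

\section{Preliminaries}

Let $W_0,\dots,W_N$ be independent scalar Brownian motions with their augmented filtration. We write $L^2$ for the progressively measurable processes with $\|\phi\|^2=\E\int_0^T|\phi|^2dt<\infty$, and $|y|_M^2=\ip{My}{y}$. The notation $M\gg0$ means that $M$ is uniformly positive definite. For a family $y=(y_1,\dots,y_N)$ put
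\[
y^{(N)}=\frac1N\sum_{i=1}^Ny_i,\qquad |y|_\circ^2=\frac1N\sum_{i=1}^N|y_i|^2,\qquad \|y\|_\circ^2=\E\int_0^T|y|_\circ^2dt .
\]
Time arguments are usually omitted.

Follower $i$ chooses $u_{1i}\in\R^{m_F}$, and the leader applies $u_{0i}\in\R^{m_L}$ to him. Put $U_i=\col(u_{0i},u_{1i})$ and $U=(U_1,\dots,U_N)$. With a disturbance $v\in L^2$, the $\R^n$-valued states satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_0&=[Ax_0+Bu_0^{(N)}+Fx^{(N)}+Hu_1^{(N)}+Ev]dt\\
&\quad+[Cx_0+Du_0^{(N)}+D_1u_1^{(N)}+Ox^{(N)}]dW_0,\qquad x_0(0)=\xi,\\
dx_i&=[\tilde Ax_i+\tilde Fx^{(N)}+\bB U_i]dt+s_i\,dW_i,\qquad x_i(0)=x,\\
s_i&=\tilde Cx_i+\tilde Ox^{(N)}+\bD U_i+\sigma ,
\end{aligned}\right.
\end{equation}
where $\bB=(\tilde H,\tilde B)$. For $\gamma>0$, $\bar R=\diag(R_0,R_1)$ and $\bR=\diag(\tilde R_0,\tilde R_1)$, the costs are
\begin{align*}
\J_0(U,v)&=\E\Big\{\int_0^T\big[|x_0-\Gamma_1x^{(N)}|_Q^2+|U^{(N)}|_{\bar R}^2-\gamma^2|v|_{R_2}^2\big]dt+|x_0(T)-\Gamma_2x^{(N)}(T)|_G^2\Big\},\\
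\J_i(U)&=\E\Big\{\int_0^T\big[|x_i-\tilde\Gamma_1x^{(N)}|_{\tilde Q}^2+|U_i|_{\bR}^2\big]dt+|x_i(T)-\tilde\Gamma_2x^{(N)}(T)|_{\tilde G}^2\Big\}.
\end{align*}
The noise is called \emph{additive} if $\tilde C$, $\tilde O$ and $\bD$ vanish. The model of \cite{XS} is the additive case with $D_1=0$. We assume throughout:

\medskip
\noindent{\bf(A1)} All coefficients are deterministic, measurable and bounded, and do not depend on $N$.

\noindent{\bf(A2)} $Q,G,\tilde Q,\tilde G\ge0$ and $R_0,R_1,R_2,\tilde R_0,\tilde R_1\gg0$.

\begin{definition}
An \emph{incentive rule} gives $u_0$ as a nonanticipative function of the states and of $u_1$, in such a way that \eqref{state} is well posed. Fix a rule and $v\in L^2$. A profile $u_1\in L^2$ is an \emph{$\epsilon$-Nash equilibrium at $v$} if no follower can lower his cost by more than $\epsilon$ by replacing $u_{1i}$ with another element of $L^2$. In such a deviation the processes $v$ and $u_{1j}$, $j\ne i$, stay fixed, and $u_0$ follows the rule. For $\epsilon=0$ we speak of a Nash equilibrium.
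\end{definition}

\begin{definition}\label{def:ris}
A pair $(U,v)$ is an \emph{$(\epsilon_0,\hat\epsilon)$-robust incentive strategy} if
\[
\Big|\J_0(U,v)-\inf_{U'\in L^2}\sup_{v'\in L^2}\J_0(U',v')\Big|\le\epsilon_0,
\]
and $U$ is the outcome of an $\hat\epsilon$-Nash equilibrium at $v$ under some incentive rule.
\end{definition}

This strengthens \cite[Definition 2.3]{XS}, which asks only that the team profile and the equilibrium profile have the same average as $N\to\infty$.

We collect the states in $\bx=(\iota,x_0,x_1,\dots,x_N)\in\mathbb X=\R^{1+n(N+1)}$, where $\iota\equiv1$ along trajectories. Affine functions of the states are then linear functions of $\bx$. Put
\[
|\bx|_\circ^2=\iota^2+|x_0|^2+\frac1N\sum_{j=1}^N|x_j|^2,\qquad |\bx|_i^2=|\bx|_\circ^2+|x_i|^2 ,
\]
so that
\begin{equation}\label{norms}
\frac1N\sum_{i=1}^N|\bx|_i^2\le2|\bx|_\circ^2,\qquad |\bx|_i^2\le2N|\bx|_\circ^2 .
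\end{equation}
For a family $b=(b_1,\dots,b_N)$ of linear maps on $\mathbb X$, let $|b|_*=\max_i\sup_{\bx\neq0}|b_i(\bx)|/|\bx|_i$.

The letter $c$ denotes positive constants that depend only on the model data and on the numbers $\ell,\rho$ in (A4) below. Constants $c_\kappa$ may also depend on a design parameter $\kappa$. Neither depends on $N$, $i$, the controls or the disturbance. All stochastic integrals below have mean zero, by the usual $L^2$ estimates for linear equations.

\section{The leader's team-optimal problem}

Let $X=\col(x_0,x^{(N)})$, $\bar\xi=\col(\xi,x)$, $\I=\col(0,I_n)$, $\bar E=\col(E,0)$ and
\[
\bar A=\begin{pmatrix}A&F\\0&\tilde A+\tilde F\end{pmatrix},\quad
\bar B=\begin{pmatrix}B&H\\ \tilde H&\tilde B\end{pmatrix},\quad
\bar C=\begin{pmatrix}C&O\\0&0\end{pmatrix},\quad
\bar D=\begin{pmatrix}D&D_1\\0&0\end{pmatrix}.
\]
Averaging \eqref{state} gives
\begin{equation}\label{X}
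dX=[\bar AX+\bar BU^{(N)}+\bar Ev]dt+[\bar CX+\bar DU^{(N)}]dW_0+\frac1N\sum_{i=1}^N\I s_i\,dW_i .
\end{equation}
Put $\bar Q=(I,-\Gamma_1)^\top Q(I,-\Gamma_1)$, $\bar G=(I,-\Gamma_2)^\top G(I,-\Gamma_2)$, $\mathcal E=\gamma^{-2}\bar ER_2^{-1}\bar E^\top$ and
\[
\mathcal H(P,Z)=P(\bar A+\bar BZ)+(\bar A+\bar BZ)^\top P+(\bar C+\bar DZ)^\top P(\bar C+\bar DZ)+\bar Q+Z^\top\bar RZ+P\mathcal EP .
\]
If $R_P:=\bar R+\bar D^\top P\bar D>0$, then $\mathcal H(P,Z)\ge\mathcal H(P,\Theta(P))$ for all $Z$, where
\[
\Theta(P)=-R_P^{-1}(\bar B^\top P+\bar D^\top P\bar C).
\]
Our third assumption concerns the leader's Riccati equation.

\medskip
\noindent{\bf(A3)} The equation $\dot P+\mathcal H(P,\Theta(P))=0$, $P(T)=\bar G$, has a solution $P\ge0$ on $[0,T]$.
\medskip

As in \cite{XS}, let $\hat\gamma$ be the infimum of the levels above which
\begin{equation}\label{K}
\dot{\mathcal K}+\mathcal KA+A^\top\mathcal K+C^\top\mathcal KC+Q+\gamma^{-2}\mathcal KER_2^{-1}E^\top\mathcal K=0,\qquad\mathcal K(T)=G,
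\end{equation}
always has a solution on $[0,T]$.

\begin{lemma}\label{lem:comp}
Suppose that an absolutely continuous symmetric $\hat P$ and a bounded measurable $Z$ satisfy $\dot{\hat P}+\mathcal H(\hat P,Z)\le0$ and $\hat P(T)\ge\bar G$. Then {\rm(A3)} holds. In particular, it holds if $\gamma>\hat\gamma$.
\end{lemma}

\begin{proof}
Suppose that $\dot M+M\hat A+\hat A^\top M+\hat C^\top M\hat C\le0$ and $M(T)\ge0$, with $\hat A,\hat C$ bounded. It\^o's formula along $dy=\hat Ay\,dt+\hat Cy\,dW_0$ shows that $M\ge0$. Consider the local solution $P$ of the Riccati equation with $R_P\gg0$. This observation applies to $P$, with $\hat A=\bar A+\bar B\Theta(P)$ and $\hat C=\bar C+\bar D\Theta(P)$. Since $\dot P+\mathcal H(P,Z)\ge0$, it also applies to $\hat P-P$, with $\hat A=\bar A+\bar BZ+\frac12\mathcal E(\hat P+P)$ and $\hat C=\bar C+\bar DZ$. Hence $0\le P\le\hat P$, and $P$ extends to $[0,T]$.

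If $\gamma>\hat\gamma$, solve $\dot{\hat P}+\mathcal H(\hat P,0)=0$, $\hat P(T)=\bar G$, block by block. The $(1,1)$ block is \eqref{K}. The equations for the $(1,2)$ block and then the $(2,2)$ block are linear.
\end{proof}

From now on (A3) is assumed. We write $\Theta=\Theta(P)$, $\Lambda=\gamma^{-2}R_2^{-1}\bar E^\top P$, $\Pi=\I^\top P\I$ and
\[
\mu=U^{(N)}-\Theta X,\qquad w=v-\Lambda X .
\]
The drift in \eqref{X} is then $A^*X+\bar B\mu+\bar Ew$, where $A^*=\bar A+\bar B\Theta+\bar E\Lambda$. Let $\sigma^\circ=\sigma$ in the additive case and $\sigma^\circ=0$ otherwise, and define
\[
V_N=\ip{P(0)\bar\xi}{\bar\xi}+\frac1N\int_0^T|\sigma^\circ|_\Pi^2dt .
\]

\begin{proposition}\label{prop:leader}
For all $U,v\in L^2$,
\begin{equation}\label{id0}
\J_0(U,v)=\ip{P(0)\bar\xi}{\bar\xi}+\E\int_0^T\Big[|\mu|_{R_P}^2-\gamma^2|w|_{R_2}^2+\frac1{N^2}\sum_{i=1}^N|s_i|_\Pi^2\Big]dt .
\end{equation}
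Moreover, there is $v^\dagger\in L^2$ such that $\J_0(U,v^\dagger)\ge V_N$ for every $U\in L^2$.
\end{proposition}

\begin{proof}
Apply It\^o's formula to $\ip{PX}{X}$ and complete the squares in $U^{(N)}$ and $v$. This gives \eqref{id0}, even if $U^{(N)}$ and $s$ are regarded as independent inputs in \eqref{X}.

Let $X^\dagger$ solve \eqref{X} with $U^{(N)}=\Theta X$, $v=\Lambda X$ and $s_i=\sigma^\circ$. Fix the process $v^\dagger=\Lambda X^\dagger$. By (A2), $\J_0$ is then a convex quadratic function of the inputs $(U^{(N)},s)$, where $s$ is frozen in the additive case. The processes $\mu$, $w$ and $s_i-\sigma^\circ$ are affine in these inputs and vanish at the inputs that generate $X^\dagger$. By \eqref{id0} this point is stationary. It is therefore a minimum, and its value is $V_N$.
\end{proof}

Thus no incentive rule can guarantee less than $V_N$. Nor can a leader who knows $v$ and dictates all controls.

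\section{The followers' problem and the incentive strategy}

\subsection{The cost of a follower}

Put $R_\Sigma=\bR+\bD^\top\Sigma\bD$ and
\begin{gather*}
K_1=-R_\Sigma^{-1}(\bB^\top\Sigma+\bD^\top\Sigma\tilde C),\qquad
K_2=-R_\Sigma^{-1}(\bB^\top\Phi+\bD^\top\Sigma\tilde O\I^\top),\\
K_3=-R_\Sigma^{-1}(\bB^\top\varphi+\bD^\top\Sigma\sigma),
\end{gather*}
where
\begin{equation}\label{Sig}
\left\{\begin{aligned}
&\dot\Sigma+\Sigma\tilde A+\tilde A^\top\Sigma+\tilde C^\top\Sigma\tilde C+\tilde Q-K_1^\top R_\Sigma K_1=0,\\
&\dot\Phi+\Phi A^*+\tilde A^\top\Phi+(\Sigma\tilde F+\tilde C^\top\Sigma\tilde O-\tilde Q\tilde\Gamma_1)\I^\top-K_1^\top R_\Sigma K_2=0,\\
&\dot\varphi+\tilde A^\top\varphi+\tilde C^\top\Sigma\sigma-K_1^\top R_\Sigma K_3=0,\\
&\Sigma(T)=\tilde G,\qquad\Phi(T)=-\tilde G\tilde\Gamma_2\I^\top,\qquad\varphi(T)=0 .
\end{aligned}\right.
\end{equation}
The first equation is a standard Riccati equation. It has a solution $\Sigma\ge0$ by the proof of Lemma \ref{lem:comp} with $\mathcal E=0$ and $Z=0$. The other two equations are then linear. So \eqref{Sig} is always solvable on $[0,T]$, and $R_\Sigma\gg0$. Define
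\[
\alpha_i=K_1x_i+K_2X+K_3 .
\]

\begin{lemma}\label{lem:idi}
For all $U,v\in L^2$,
\begin{equation}\label{idi}
\begin{aligned}
\J_i={}&\ip{\Sigma(0)x+2\Phi(0)\bar\xi+2\varphi(0)}{x}+\E|\tilde\Gamma_2x^{(N)}(T)|_{\tilde G}^2\\
&+\E\int_0^T\Big[|U_i-\alpha_i|_{R_\Sigma}^2+2\ip{\Phi(\bar B\mu+\bar Ew)}{x_i}+\frac2N\ip{\Phi\I s_i}{s_i}+q(X)\Big]dt,
\end{aligned}
\end{equation}
where
\[
q(X)=2\ip{\Phi X+\varphi}{\tilde Fx^{(N)}}+|\tilde Ox^{(N)}+\sigma|_\Sigma^2+|\tilde\Gamma_1x^{(N)}|_{\tilde Q}^2-|K_2X+K_3|_{R_\Sigma}^2 .
\]
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\ip{\Sigma x_i}{x_i}+2\ip{\Phi X+\varphi}{x_i}$ and add the running cost. The terms containing $U_i$ sum to $|U_i-\alpha_i|_{R_\Sigma}^2-|\alpha_i|_{R_\Sigma}^2$. The covariation of $X$ and $x_i$ gives the term with the factor $2/N$, and the drift of $X$ gives the term in $\mu$ and $w$. The other terms containing $x_i$ cancel by \eqref{Sig}. What remains is $q(X)$.
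\end{proof}

\subsection{Differentiated incentive matrices}

Choose deterministic measurable $L_1,\dots,L_N:[0,T]\to\R^{m_L\times m_F}$, and put $\bL_i=\col(L_i,I_{m_F})$. We impose the following design condition, with fixed $\ell,\rho>0$.

\medskip
\noindent{\bf(A4)} For all $t$ and $i$, $|L_i|\le\ell$ and $S:=\frac1N\sum_j(L_j-L^{(N)})^\top(L_j-L^{(N)})\ge\rho I$.

\begin{remark}\label{rem:k}
Condition (A4) does not restrict the model. Let $k^*=1+\lceil m_F/m_L\rceil$. Cut $I_{m_F}$ into blocks $M_1,\dots,M_{k^*-1}$ of $m_L$ rows, padding the last with zeros, and let $M_0=0$. Split the followers into $k^*$ classes of size at least $N/(2k^*)$. Use $L_i=\lambda M_j$ on class $j$, for any fixed $\lambda>0$. Then
\[
S=\frac1{2N^2}\sum_{i,j}(L_i-L_j)^\top(L_i-L_j)\ge\frac{\lambda^2}{(2k^*)^2}I .
\]
If $m_F\le m_L$, two classes are enough.
\end{remark}

\begin{lemma}\label{lem:alg}
Let {\rm(A4)} hold.

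{\rm(a)} There are linear maps $\mathcal S_i(r,\bar g)\in\R^{m_L+m_F}$ of $r\in(\R^{m_F})^N$ and $\bar g\in\R^{m_L+m_F}$ such that
\[
\bL_i^\top\mathcal S_i=r_i,\qquad\mathcal S^{(N)}=\bar g,\qquad|\mathcal S_i|\le c(|r_i|+|r^{(N)}|+|\bar g|).
\]

{\rm(b)} If $f\in(\R^{m_F})^N$ and $z_i=\bL_if_i$, then $|f|_\circ\le c\,|z-z^{(N)}|_\circ$.
\end{lemma}

\begin{proof}
(a) Write $\bar g=\col(\bar g_0,\bar g_1)$. Take $\mathcal S_i=\col(g_{0i},\,r_i-L_i^\top g_{0i})$, with
\[
g_{0i}=\bar g_0+(L_i-L^{(N)})S^{-1}\big(r^{(N)}-\bar g_1-L^{(N)\top}\bar g_0\big).
\]
The average of $g_{0i}$ is $\bar g_0$, and that of $L_i^\top g_{0i}$ is $r^{(N)}-\bar g_1$. The three properties follow.

(b) The seminorm $\operatorname{sd}(y)=|y-y^{(N)}|_\circ$ is at most $|y|_\circ$. Both $\operatorname{sd}(f)$ and $\operatorname{sd}((L_if_i)_i)$ are at most $\operatorname{sd}(z)$. Since $L_if^{(N)}=L_if_i-L_i(f_i-f^{(N)})$,
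\[
\sqrt\rho\,|f^{(N)}|\le\operatorname{sd}\big((L_if^{(N)})_i\big)\le(1+\ell)\operatorname{sd}(z).
\]
Finally, $|f|_\circ^2=|f^{(N)}|^2+\operatorname{sd}(f)^2$.
\end{proof}

Define
\begin{equation}\label{acirc}
g_i(X)=\mathcal S_i\big(0,\,R_\Sigma[\Theta X-K_1\I^\top X-K_2X-K_3]\big),\qquad a_i^\circ(\bx)=\alpha_i+R_\Sigma^{-1}g_i(X).
\end{equation}
By construction,
\begin{equation}\label{key}
\bL_i^\top g_i=0,\qquad (a^\circ)^{(N)}=\Theta X,\qquad|a^\circ|_*\le c .
\end{equation}
The first identity is the first-order condition of follower $i$ in the infinite-population limit. The second says that the average is team-optimal. These two identities take the place of the CC-incentive system.

For finite $N$ we add a correction. Let $b(t)$ be a measurable family of linear maps with $b^{(N)}=0$ and $|b(t)|_*\le1$. The \emph{recommendation} to follower $i$ is $a_i=\col(a_{0i},a_{1i})=a_i^\circ+b_i$. For $\kappa\ge0$ the leader announces the rule
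\begin{equation}\label{rule}
\left\{\begin{aligned}
u_{0i}&=a_{0i}(\bx)+L_if_i-\frac1N\sum_{j=1}^NL_jf_j,\\
f_i&=e_i+\kappa e^{(N)},\qquad e_i=u_{1i}-a_{1i}(\bx).
\end{aligned}\right.
\end{equation}
The rule is affine and memoryless, and it uses neither $v$ nor the Brownian motions. With $z_i=\bL_if_i$, it gives
\begin{equation}\label{U}
U_i=a_i(\bx)+z_i-z^{(N)}+\mu,\qquad \mu=\col(0,e^{(N)}),\qquad e^{(N)}=\frac{f^{(N)}}{1+\kappa}.
\end{equation}
Let $(\bx^*,U^*,v^*)$ denote the processes generated by the feedbacks $U_i=a_i(\bx)$ and $v=\Lambda X$. Along them $e=0$, $\mu=0$ and $w=0$.

\subsection{Unilateral deviations}

Fix the rule \eqref{rule}, a disturbance $v$ and a profile $u_1$. Let follower $i$ deviate, and denote the resulting increments by $\delta$. We parametrize the deviation by
\[
h=\delta e_i=\delta u_{1i}-a_{1i}(\delta\bx).
\]
Either of $h$ and $\delta u_{1i}$ determines the other through a linear stochastic differential equation, so $h$ ranges over all of $L^2$. The increments depend linearly on $h$ and do not depend on $(u_1,v)$. Consequently
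\begin{equation}\label{expand}
\delta\J_i=2\,\E\int_0^T\ip{\mathcal R_i}{h}dt+\mathcal Q_i(h),
\end{equation}
where $\mathcal R_i\in L^2$ is a continuous affine function of $(u_1,v)$. The term $\mathcal Q_i(h)\ge0$ is the quadratic form in $\J_i$ evaluated at the increments. Hence $u_1$ is a Nash equilibrium if and only if $\mathcal R_i=0$ for all $i$.

\begin{lemma}\label{lem:var}
Put $\by=\sqrt N\,\delta\bx$.

{\rm(a)} The process $\by$ solves
\[
d\by=(\mathcal A^i\by+\mathcal B^ih)dt+\sum_{j=0}^N(\mathcal C_j^i\by+\mathcal D_j^ih)dW_j,\qquad\by(0)=0,
\]
with deterministic coefficients that satisfy
\begin{equation}\label{ybound}
|\mathcal A^i\by+\mathcal B^ih|_\circ^2+\sum_{j=0}^N|\mathcal C_j^i\by+\mathcal D_j^ih|_\circ^2\le c_\kappa(|\by|_\circ^2+|h|^2).
\end{equation}
In particular, $\sup_t\E|\by(t)|_\circ^2\le c_\kappa\|h\|^2$.

{\rm(b)} We have
\begin{equation}\label{first}
\begin{aligned}
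\E\int_0^T\ip{\mathcal R_i}{h}dt=\E\int_0^T\Big[&\ip{\bL_i^\top R_\Sigma(U_i-\alpha_i)}{h}+\ip{\Phi(\bar B\mu+\bar Ew)}{\delta x_i}\\
&+\beta_i(\bx,U_i;\by)+\beta_i'(\bx,U_i;h)\Big]dt+\E\,\beta_T(\bx(T);\by(T)),
\end{aligned}
\end{equation}
where $\beta_i,\beta_i',\beta_T$ are deterministic bilinear forms with
\begin{gather*}
|\beta_i|\le c_\kappa(N^{-1/2}+|b(t)|_*)(|\bx|_i+|U_i|)|\by|_\circ,\\
|\beta_i'|\le c_\kappa N^{-1/2}(|\bx|_i+|U_i|)|h|,\qquad
|\beta_T|\le cN^{-1/2}|\bx|_\circ|\by|_\circ .
\end{gather*}
At time $t$, the objects $\mathcal A^i$, $\mathcal C_j^i$ and $\beta_i$ are affine functions of $b(t)$. The objects $\mathcal B^i$, $\mathcal D_j^i$, $\beta_i'$ and $\beta_T$ do not depend on $b$.

{\rm(c)} If $N$ is large enough, depending on $\kappa$, then $\|\delta x_i\|\le c\|h\|$ and $\mathcal Q_i(h)\le c\|h\|^2$.
\end{lemma}

\begin{proof}
Put $\varrho=N^{-1/2}(|\by|_\circ+|h|)$. For $j\ne i$ we have $\delta e_j=-a_{1j}(\delta\bx)$, so \eqref{norms} gives $|\delta e|_\circ\le c\varrho$. From \eqref{rule}, \eqref{U} and $\delta w=-\Lambda\delta X$ we then obtain
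\begin{equation}\label{small}
|\delta f_i-h|+|\delta z|_\circ+|\delta U|_\circ+|\delta s|_\circ+|\delta X|+|\delta\mu|+|\delta w|\le c_\kappa\varrho ,
\end{equation}
and hence
\begin{equation}\label{own}
|\delta(U_i-\alpha_i)-\bL_ih-b_i(\delta\bx)|\le c_\kappa\varrho .
\end{equation}
All these increments are linear functions of $(\by(t),h(t))$. Their $\by$-coefficients are affine in $b(t)$, and their $h$-coefficients do not involve $b$.

Each $W_j$ acts only on the coordinate $x_j$, so \eqref{small} implies \eqref{ybound}. Gronwall's inequality completes the proof of (a).

For (b), take half of the part of the increment of \eqref{idi} that is linear in $h$. The two explicit terms in \eqref{first} come from $\bL_ih$ in \eqref{own} and from $\delta x_i$. The remaining integrands are
\begin{gather*}
\ip{R_\Sigma(U_i-\alpha_i)}{\delta(U_i-\alpha_i)-\bL_ih},\qquad\ip{\Phi(\bar B\delta\mu+\bar E\delta w)}{x_i},\\
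\tfrac1N\ip{(\Phi\I+\I^\top\Phi^\top)s_i}{\delta s_i},\qquad\tfrac12\ip{\nabla q(X)}{\delta X}.
\end{gather*}
Let $\beta_i$ be the sum of their $\by$-parts and $\beta_i'$ the sum of their $h$-parts. Let $\beta_T=\ip{\tilde G\tilde\Gamma_2x^{(N)}}{\tilde\Gamma_2\delta x^{(N)}}$. The stated bounds follow from \eqref{small} and \eqref{own}, together with $|b_i(\delta\bx)|\le\sqrt2\,|b|_*|\by|_\circ$ and $|\delta s_i|\le\sqrt N|\delta s|_\circ$.

For (c), \eqref{own} gives $|\delta U_i|\le c(|\delta x_i|+|h|)+c_\kappa\varrho$. Gronwall's inequality for the equation of $\delta x_i$, combined with (a), yields
\[
\sup_t\E\big(|\delta x_i|^2+|\delta x^{(N)}|^2\big)+\|\delta U_i\|^2\le(c+c_\kappa/N)\|h\|^2 .\qedhere
\]
\end{proof}

\subsection{The exact recommendation}

\begin{theorem}\label{thm:exact}
Let {\rm(A1)--(A4)} hold and let $\kappa\ge0$. For all $N$ above a threshold depending only on the model data, $\ell$, $\rho$ and $\kappa$, there is a correction $b$ with
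\[
b^{(N)}=0,\qquad\sup_t|b(t)|_*\le c_\kappa N^{-1/2}\le1,
\]
such that $u_1^*$ is a Nash equilibrium at $v^*$ under \eqref{rule}.
\end{theorem}

\begin{proof}
\emph{Step 1: the first-order conditions.} For any admissible $b$, the state $\bx^*$ solves a homogeneous equation $d\bx=\mathcal A\bx\,dt+\sum_{j=0}^N\mathcal C_j\bx\,dW_j$. Its coefficients are affine in $b(t)$, and
\begin{equation}\label{xbound}
|\mathcal A\bx|_i^2+\sum_{j=0}^N|\mathcal C_j\bx|_i^2\le c|\bx|_i^2\qquad\text{for every }i.
\end{equation}
Let $Y_i(t)$ be the bilinear form on $\mathbb X\times\{\by\in\mathbb X:\iota=0\}$ that solves
\begin{equation}\label{Y}
\begin{aligned}
\dot Y_i(\bx,\by)&+Y_i(\mathcal A\bx,\by)+Y_i(\bx,\mathcal A^i\by)+\sum_{j=0}^NY_i(\mathcal C_j\bx,\mathcal C_j^i\by)\\
&+\beta_i(\bx,a_i(\bx);\by)=0,\qquad Y_i(T)=\beta_T .
\end{aligned}
\end{equation}
Define linear maps $r_i$ by
\[
\ip{r_i(\bx)}{h}=-\beta_i'(\bx,a_i(\bx);h)-Y_i(\bx,\mathcal B^ih)-\sum_{j=0}^NY_i(\mathcal C_j\bx,\mathcal D_j^ih).
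\]
Apply It\^o's formula to $Y_i(\bx^*,\by)$ and insert the result in \eqref{first}. Since $\mu=w=0$ and $\bL_i^\top g_i=0$, we find that at $(u_1^*,v^*)$
\[
\mathcal R_i=\bL_i^\top R_\Sigma b_i(\bx^*)-r_i(\bx^*).
\]
By Lemma \ref{lem:alg}(a), it therefore suffices to solve \eqref{Y} together with
\begin{equation}\label{fix}
b_i(\bx)=R_\Sigma^{-1}\mathcal S_i(r(\bx),0),\qquad 1\le i\le N.
\end{equation}

\emph{Step 2: the algebraic equation.} Put $|Y|_*=\max_i\sup|Y_i(\bx,\by)|/(|\bx|_i|\by|_\circ)$. Fix $t$ and $Y$, and denote the right side of \eqref{fix} by $\Psi(b)$. This is an affine self-map of the space of families with zero average. By \eqref{ybound}, \eqref{xbound}, the Cauchy--Schwarz inequality and Lemma \ref{lem:alg}(a),
\[
|\Psi(b)|_*\le c_1(N^{-1/2}+|Y|_*)\qquad\text{whenever }|b|_*\le1,
\]
where $c_1$ does not depend on $N$. The linear part of $\Psi$ is $\frac12(\Psi(b)-\Psi(-b))$, so its norm obeys the same bound. In the region
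\begin{equation}\label{region}
c_1(N^{-1/2}+|Y|_*)<\tfrac12,
\end{equation}
$\Psi$ is thus a contraction of the unit ball. Its fixed point $\mathfrak b(t,Y)$ satisfies $|\mathfrak b|_*\le c_1(N^{-1/2}+|Y|_*)$. The coefficients of $\Psi$ are affine in $Y$ and are bounded and measurable in $t$. Hence $\mathfrak b$ is measurable in $t$, and Lipschitz in $Y$ uniformly in $t$.

\emph{Step 3: global existence.} Substituting $b=\mathfrak b(t,Y)$ turns \eqref{Y} into a finite-dimensional Carath\'eodory equation, locally Lipschitz in the region \eqref{region}. By \eqref{ybound}, \eqref{xbound} and the bounds on $\beta_i$ and $\beta_T$, there is $c_2$ independent of $N$ such that, in this region,
\[
|\dot Y|_*\le c_2(N^{-1/2}+|Y|_*),\qquad|Y(T)|_*\le c_2N^{-1/2}.
\]
Gronwall's inequality gives $N^{-1/2}+|Y(t)|_*\le(1+c_2)e^{c_2T}N^{-1/2}$. For large $N$ the solution stays in a compact subset of \eqref{region}, so it exists on $[0,T]$. Take $b(t)=\mathfrak b(t,Y(t))$.
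\end{proof}

\begin{remark}
The construction commutes with every permutation of the followers that preserves the functions $L_i$. With the classes of Remark \ref{rem:k}, $a_i$ therefore depends only on $x_i$, $x_0$ and the $k^*$ class averages of the states. Its coefficients are the same throughout a class.
\end{remark}

\section{Optimality of the incentive strategy}

In Sections 5.1 and 5.2 the correction $b$ is that of Theorem \ref{thm:exact}.

\subsection{The followers' equilibrium at an arbitrary disturbance}

For fixed $v$, the map $u_1\mapsto f$ is an affine homeomorphism of $L^2$. Indeed, $e_i=f_i-\frac{\kappa}{1+\kappa}f^{(N)}$, and the states are recovered from \eqref{state} and \eqref{U}. We therefore regard $\mathcal R=(\mathcal R_1,\dots,\mathcal R_N)$ as a continuous affine function of $(f,v)$. By Theorem \ref{thm:exact}, $\mathcal R(0,v^*)=0$.

\begin{theorem}\label{thm:unique}
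Let {\rm(A1)--(A4)} hold. Suppose that $\kappa$ is large enough, and that $N$ is large enough depending on $\kappa$. Then for each $v\in L^2$ there is exactly one Nash equilibrium under \eqref{rule}. Moreover, every $\epsilon$-Nash equilibrium at $v$ satisfies
\begin{equation}\label{stab}
\|\mu\|^2\le\frac{c}{(1+\kappa)^2}(\|w\|^2+\epsilon),\qquad\|s\|_\circ^2\le c(1+\|w\|^2+\epsilon).
\end{equation}
\end{theorem}

\begin{proof}
Take any $(f,v)$, and let $\Delta$ denote differences from the starred processes. By \eqref{U},
\[
\Delta U_i=a_i(\Delta\bx)+z_i-z^{(N)}+\mu,\qquad|\mu|\le\frac{|f|_\circ}{1+\kappa},\qquad\Delta v=\Lambda\Delta X+w .
\]
Gronwall's inequality gives
\begin{equation}\label{Delta}
\sup_t\E|\Delta\bx|_\circ^2+\|\Delta U\|_\circ^2+\|\Delta s\|_\circ^2\le c(\|f\|_\circ^2+\|w\|^2),
\end{equation}
with a constant independent of $\kappa$.

\emph{Step 1: the main inequality.} Subtract from \eqref{first} the same identity at $(0,v^*)$. By \eqref{key},
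\[
\bL_i^\top R_\Sigma\Delta(U_i-\alpha_i)=\bL_i^\top R_\Sigma\big[z_i-z^{(N)}+\mu+b_i(\Delta\bx)\big].
\]
Take $h=f_i$ for follower $i$ and average over $i$. By Lemma \ref{lem:alg}(b), the leading term satisfies
\[
\frac1N\sum_i\ip{R_\Sigma(z_i-z^{(N)})}{z_i}=\frac1N\sum_i|z_i-z^{(N)}|_{R_\Sigma}^2\ge c_0|f|_\circ^2 ,
\]
where $c_0>0$ does not depend on $\kappa$ or $N$. By Lemma \ref{lem:var}(c), the terms containing $\mu$ or $w$ explicitly are bounded by $c(\|\mu\|+\|w\|)\|f\|_\circ$. The terms containing $b_i$, $\beta_i$, $\beta_i'$ or $\beta_T$ are bounded by $c_\kappa N^{-1/2}(\|f\|_\circ+\|w\|)\|f\|_\circ$. This follows from Lemma \ref{lem:var}(a),(b), Theorem \ref{thm:exact}, \eqref{norms} and \eqref{Delta}. Choosing first $\kappa$ and then $N$ large, we obtain
\begin{equation}\label{coerc}
\frac1N\sum_i\E\int_0^T\ip{\mathcal R_i(f,v)}{f_i}dt\ge\frac{c_0}2\|f\|_\circ^2-c\|w\|\,\|f\|_\circ .
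\end{equation}

\emph{Step 2: existence and uniqueness.} First let $v=v^*$. Then $w=-\Lambda\Delta X$, and
\[
d\Delta X=[(\bar A+\bar B\Theta)\Delta X+\bar B\mu]dt+[(\bar C+\bar D\Theta)\Delta X+\bar D\mu]dW_0+\frac1N\sum_i\I\Delta s_i\,dW_i .
\]
Hence $\|w\|\le c(\|\mu\|+N^{-1/2}\|\Delta s\|_\circ)$. For large $N$, \eqref{Delta} gives
\[
\|w\|\le c\big((1+\kappa)^{-1}+N^{-1/2}\big)\|f\|_\circ .
\]
Enlarging $\kappa$ and $N$ if necessary, we see from \eqref{coerc} that the bounded linear operator $f\mapsto\mathcal R(f,v^*)$ is coercive. By the Lax--Milgram theorem it is bijective. For general $v$ we have $\mathcal R(f,v)=\mathcal R(f,v^*)+\mathcal R(0,v)$. So $\mathcal R(f,v)=0$ has exactly one solution.

\emph{Step 3: the estimates.} At an $\epsilon$-Nash equilibrium, take $h=-\mathcal R_i/c$ in \eqref{expand}, where $c$ is the constant of Lemma \ref{lem:var}(c). This gives $\|\mathcal R_i\|^2\le c\epsilon$. By \eqref{coerc}, $\|f\|_\circ\le c(\|w\|+\sqrt\epsilon)$, which proves the first estimate. The second follows from \eqref{Delta} and from $\|s^*\|_\circ\le c$, a consequence of \eqref{xbound}.
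\end{proof}

\subsection{The leader's robust team optimality}

We can now prove the main theorem. Recall that (A3) is automatic for $\gamma>\hat\gamma$, and that (A4) can always be met with $k^*$ constant matrices.

\begin{theorem}\label{thm:main}
Let {\rm(A1)--(A3)} hold and fix $\ell,\rho>0$. There are constants $c$ and $\kappa_0$, and for each $\kappa\ge\kappa_0$ an integer $N_0$, with the following property. Let $N\ge N_0$, let $L_1,\dots,L_N$ satisfy {\rm(A4)}, and put
\[
\epsilon_N=0\quad\text{if the noise is additive},\qquad\epsilon_N=c/N\quad\text{otherwise}.
\]
Then the rule \eqref{rule}, with the recommendation of Theorem \ref{thm:exact}, satisfies $|a(t)|_*\le c$ and the following.
\begin{enumerate}
\item[\rm(i)] For every $v\in L^2$ the followers have exactly one Nash equilibrium. Its outcome $U[v]$ satisfies $U[v^*]=U^*$.
\item[\rm(ii)] The leader's worst-case cost satisfies
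\[
V_N\le\sup_v\inf_U\J_0(U,v)\le\sup_v\J_0(U[v],v)\le V_N+\epsilon_N .
\]
More generally, $\J_0\le V_N+\epsilon_N+\epsilon$ at every $\epsilon$-Nash equilibrium and every $v$.
\item[\rm(iii)] If $\gamma>\hat\gamma$, then
\[
V_N\le\inf_U\sup_v\J_0(U,v)\le\J_0(U^*,v^*)\le V_N+\epsilon_N ,
\]
so $(U^*,v^*)$ is an $(\epsilon_N,0)$-robust incentive strategy.
\end{enumerate}
In particular, in the model of \cite{XS} with $\gamma>\hat\gamma$, the pair $(U^*,v^*)$ is a $(0,0)$-robust incentive strategy, whether or not the CC-incentive system has a solution.
\end{theorem}

\begin{proof}
The bound on $a$ and part (i) follow from \eqref{key} and Theorems \ref{thm:exact} and \ref{thm:unique}.

For (ii), the first inequality is Proposition \ref{prop:leader}, and the second is immediate. At an $\epsilon$-Nash equilibrium, insert \eqref{stab} in \eqref{id0}. In the additive case the last term of \eqref{id0} equals $N^{-1}\int_0^T|\sigma|_\Pi^2dt$. Otherwise it is at most $cN^{-1}(1+\|w\|^2+\epsilon)$. In both cases
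\[
\J_0\le V_N+\epsilon_N+c\Big(\frac1{(1+\kappa)^2}+\frac1N\Big)(\|w\|^2+\epsilon)-\gamma^2\E\int_0^T|w|_{R_2}^2dt .
\]
Since $R_2\gg0$, the right side is at most $V_N+\epsilon_N+\epsilon$ once $\kappa_0$ and $N_0$ are large.

For (iii), hold the process $U^*$ fixed and replace $v^*$ by $v^*+v'$. The followers' states do not change. Let $x_0'$ be the change in $x_0$. Since $\mu=w=0$ at $(U^*,v^*)$, \eqref{id0} shows that the change in $\J_0$ has no term linear in $v'$. By It\^o's formula for $\ip{\mathcal Kx_0'}{x_0'}$ and \eqref{K}, its quadratic term is
\[
-\gamma^2\E\int_0^T|v'-\gamma^{-2}R_2^{-1}E^\top\mathcal Kx_0'|_{R_2}^2dt\le0 .
\]
Thus $\sup_v\J_0(U^*,v)=\J_0(U^*,v^*)$. The other two inequalities follow from (i) and (ii).
\end{proof}

\begin{remark}
In (ii) the followers optimize with knowledge of the process $v$, which the leader lacks. Their reaction moves the average control by $O(\|w\|/\kappa)$, and the term $-\gamma^2|w|^2_{R_2}$ absorbs the resulting cost. This is why the guarantee is exact for a finite $\kappa$ that does not grow with $N$.
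\end{remark}

\subsection{A decentralized variant}

The strategies of \cite{XS} observe no population averages. The same can be achieved here. Put $\hat X=\col(x_0,\hat m)$, where
\[
\dot{\hat m}=(\tilde A+\tilde F)\hat m+\bB\Theta\hat X,\qquad\hat m(0)=x .
\]
Consider the rule
\begin{equation}\label{decrule}
u_{0i}=\hat a_{0i}+L_i(u_{1i}-\hat a_{1i}),\qquad\hat a_i=K_1x_i+K_2\hat X+K_3+R_\Sigma^{-1}g_i(\hat X).
\end{equation}
It uses only $x_i$, $u_{1i}$ and the path of $x_0$. Let $(\hat U,\hat v)$ be generated by $U_i=\hat a_i$ and $v=\Lambda\hat X$.

\begin{theorem}\label{thm:dec}
Let {\rm(A1)--(A4)} hold. For large $N$, the profile $\hat u_1$ is a $(c/N)$-Nash equilibrium at $\hat v$ under \eqref{decrule}, and $|\J_0(\hat U,\hat v)-V_N|\le c/N$. If $\gamma>\hat\gamma$, then $(\hat U,\hat v)$ is a $(c/N,c/N)$-robust incentive strategy.
\end{theorem}

\begin{proof}
Adjoin $\hat m$ to $\bx$, and add $|\hat m|^2$ to $|\bx|_\circ^2$. The bound \eqref{xbound} still holds, so $\sup_t\E|\bx|_i^2\le c$. By \eqref{acirc}, $\hat a^{(N)}=\Theta\hat X+K_1(x^{(N)}-\hat m)$. Hence
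\[
d(x^{(N)}-\hat m)=(\tilde A+\tilde F+\bB K_1)(x^{(N)}-\hat m)dt+\frac1N\sum_is_i\,dW_i .
\]
It follows that $\|X-\hat X\|+\|\mu\|+\|w\|\le cN^{-1/2}$. The estimate for $\J_0$ now follows from \eqref{id0}.

Under \eqref{decrule} we have $U_j=\hat a_j+\bL_je_j$, with $e_j=u_{1j}-\hat a_{1j}$. For a deviation $h=\delta e_i$, we again have $|\delta e|_\circ\le c\varrho$, and
\[
\delta(U_i-\alpha_i)-\bL_ih=K_2(\delta\hat X-\delta X)+R_\Sigma^{-1}\delta g_i(\hat X).
\]
So \eqref{small} and \eqref{own} hold with $b=0$, $f=e$ and $c_\kappa=c$, and the proof of Lemma \ref{lem:var} applies unchanged. At $(\hat U,\hat v)$,
\[
\bL_i^\top R_\Sigma(U_i-\alpha_i)=\bL_i^\top R_\Sigma K_2(\hat X-X).
\]
Therefore \eqref{first} gives $\|\mathcal R_i\|\le cN^{-1/2}$.

The follower's state equation and Lemma \ref{lem:var}(a) give $\|\delta x_i\|\le c\|\delta U_i\|+cN^{-1/2}\|h\|$. Since $h=\delta u_{1i}-\delta\hat a_{1i}$, the same bound holds for $\|h\|$. For large $N$ we get $\|h\|^2\le c\|\delta U_i\|^2\le c\,\mathcal Q_i(h)$. By \eqref{expand}, no deviation gains more than $c\|\mathcal R_i\|^2\le c/N$. The last assertion follows from Theorem \ref{thm:main}(iii).
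\end{proof}

For this variant we claim neither uniqueness nor a guarantee at other disturbances.

\section{Two examples}

\subsection{The data of Xiang and Shi}

The numerical example of \cite[Table 1]{XS} is scalar, with additive noise, $T=10$, $\gamma=5$ and
\begin{gather*}
(A,B,F,H,E,C,D,O)=(0.3,\,0.5,\,0.6,\,0.7,\,-0.5,\,1,\,0.5,\,0),\\
(\tilde A,\tilde B,\tilde F,\tilde H)=(0.25,\,0.5,\,0.4,\,0.2),\qquad\tilde\Gamma_2=1,\\
(\Gamma_1,Q,R_0,R_1,R_2,\Gamma_2,G)=(1,\,0.4,\,0.6,\,0.5,\,0.4,\,0.01,\,1).
\end{gather*}
The remaining data satisfy (A1)--(A2) and play no role below.

After multiplication by $\tilde R_1+L^\top\tilde R_0L$, the algebraic equations of the CC-incentive system \cite[Theorem 4.3]{XS} become
\[
(L^\top,I)\,(\bR\Theta+\bB^\top Z)=0 .
\]
Here $Z$ consists of the two differential unknowns of that system. It is continuous, with $Z(T)=(0,\tilde G-\tilde G\tilde\Gamma_2)$. For the present data $Z(T)=0$, so by continuity a solution requires $\det\Theta(T)=0$. But
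\[
-R_P(T)\Theta(T)=\begin{pmatrix}0.998&-0.00498\\0.695&-0.00695\end{pmatrix}
\]
has determinant $-0.003475$. Hence the system has no exact solution.

The condition $\gamma>\hat\gamma$ fails as well. In reversed time, \eqref{K} reads $\mathcal K'=0.4+1.6\mathcal K+0.025\mathcal K^2$ with $\mathcal K(0)=1$. This solution explodes before time $(\ln65)/1.6<3$.

On the other hand, direct substitution gives
\[
\hat P=\begin{pmatrix}37.6&-72\\-72&150\end{pmatrix}\ge\bar G,\qquad
\mathcal H(\hat P,\Theta(\hat P))=\begin{pmatrix}-145.3248&376.256\\376.256&-975.32\end{pmatrix}.
\]
The last matrix has determinant greater than $169$, so it is negative definite. By Lemma \ref{lem:comp}, (A3) holds. Theorem \ref{thm:main}(i),(ii) therefore applies, with $\epsilon_N=0$ for large $N$. One may take $L_i=0$ for half of the followers and $L_i=1$ for the rest.

\subsection{The number of incentive matrices is optimal}

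Given $m_L$ and $m_F$, let $n=m_L+m_F$ and take
\[
(B,H)=I_n,\qquad C=\diag(1,2,\dots,n),\qquad A=-\tfrac12C^2,\qquad\xi=\col(1,\dots,1).
\]
Let $Q,G,\bar R,R_2,\bR$ be identity matrices, and let all other coefficients vanish. This is a case of the model of \cite{XS}, with $\hat\gamma=0$. Here $P=\diag(I_n,0)$, $\Theta X=-x_0$, $v^*=0$ and $\J_i=\|U_i\|^2$. The team-optimal state $x_0^*$ has coordinates $\exp\{-(1+j^2)t+jW_0(t)\}$, $1\le j\le n$. For $t>0$ these are linearly independent random variables. Hence
\[
c_*^2:=\int_0^T\lambda_{\min}\big(\E[x_0^*x_0^{*\top}]\big)dt>0 .
\]

\begin{theorem}\label{thm:lower}
In this model, consider any incentive rule $u_{0i}=L_i(t)u_{1i}+\omega_i$ with bounded measurable deterministic $L_i$. The offsets $\omega_i$ may be nonlinear and may have memory. Suppose that:
\begin{enumerate}
\item[\rm(a)] at each time, $L_1(t),\dots,L_N(t)$ take fewer than $k^*$ distinct values;
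\item[\rm(b)] for some $\theta\le\frac12$, every unilateral deviation satisfies $\|\delta\omega_i\|\le\theta\|\delta u_{1i}\|$.
\end{enumerate}
Then every $\epsilon$-Nash equilibrium at $v=0$ satisfies
\[
(\J_0-V_N)^{1/2}\ge c_*-\Big(2\epsilon+\frac{8\theta^2}N\sum_{i=1}^N\J_i\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
By (a), the space $\bigcap_i\ker(L_i(t)-L_1(t))$ has dimension at least $m_F-(k^*-2)m_L>0$. Choose a measurable vector $\nu_1(t)$ in it such that $\nu=\bL_1\nu_1$ has length one. Then $\nu=\bL_i\nu_1$ for all $i$, and $|\nu_1|\le1$.

Put $\pi_i=\|\ip{\nu}{U_i}\|$, and let follower $i$ deviate by $\delta u_{1i}=-\ip{\nu}{U_i}\nu_1$. Apart from the change in $\omega_i$, this removes the component of $U_i$ along $\nu$. By (b), his new cost is at most $((\J_i-\pi_i^2)^{1/2}+\theta\pi_i)^2$. Therefore
\[
\epsilon\ge\tfrac34\pi_i^2-2\theta\pi_i\J_i^{1/2}\ge\tfrac12\pi_i^2-4\theta^2\J_i .
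\]
By convexity, $\|\ip{\nu}{U^{(N)}}\|^2\le2\epsilon+8\theta^2N^{-1}\sum_i\J_i$.

The cost $\J_0(\cdot,0)$ is a quadratic function of $U^{(N)}$, with minimum $V_N$ at $-x_0^*$. Its second-order term dominates the squared $L^2$ norm. Since $\nu$ is deterministic,
\[
(\J_0-V_N)^{1/2}\ge\|U^{(N)}+x_0^*\|\ge\|\ip{\nu}{x_0^*}\|-\|\ip{\nu}{U^{(N)}}\|\ge c_*-\|\ip{\nu}{U^{(N)}}\| .\qedhere
\]
\end{proof}

In this model the followers' states do not depend on the controls. A deviation changes $x_0$ and the averages by $O(1/N)\|\delta u_{1i}\|$. So (b) holds with $\theta=O(1/N)$ for every rule of the form \eqref{rule} or \eqref{decrule} with uniformly bounded gains, and likewise for the rule of \cite{XS}. Under a uniformly bounded recommendation, the costs $\J_i$ of obedient followers are bounded in $N$. Theorem \ref{thm:lower} then shows that the conclusions of Theorems \ref{thm:main} and \ref{thm:dec} fail with fewer than $k^*$ matrices. Since $k^*\ge2$, a single common matrix is insufficient in general, whatever the input dimensions.

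\section{Conclusions}

Under the usual definiteness conditions and solvability of the leader's Riccati equation, $1+\lceil m_F/m_L\rceil$ incentive matrices let the leader reach the robust team optimum for all large $N$. The optimum is reached exactly with additive noise, and up to $O(1/N)$ with state- and control-dependent noise. The followers' equilibrium is exact and unique at every disturbance.

The price is that identical followers are treated unequally. As in \cite{XS}, there is no participation constraint, and the leader must observe the followers' controls. We have not treated small populations, and we do not claim that the rate $1/N$ is optimal for multiplicative noise.

\end{document}
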